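# Stability of Mean-Risk Stochastic Integer Programs with Convex Recourse and Real Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the stability theory of Märkert and Schultz from rational mixed-integer linear recourse to mixed-integer convex recourse with real data and unbounded integer variables. We assume polynomially growing recourse costs, a continuous law-invariant risk functional, and perturbations that converge weakly together with a suitable moment. At every measure that vanishes on the boundaries of convex sets, the objective is continuous along perturbations that vanish on hyperplanes and, almost surely, along empirical measures. This holds even if the value function is nowhere continuous. If the value function has a dense set of continuity points, all perturbations are allowed. For complete recourse and strictly monotone risk functionals, this condition cannot be weakened and the class of measures cannot be enlarged.

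For monotone deviation models with complete linear or inequality-constrained recourse and a compact first-stage set, we also characterize continuity of the optimal value at an arbitrary measure. It holds at all but countably many translates of the measure along a suitable line.

**Key Words.** Stochastic programming, mean-risk models, mixed-integer convex optimization, stability.

**AMS subject classifications.** 90C15, 90C11, 90C31.

## 1 Introduction

We consider the two-stage stochastic program

$$\min\{Q(x,\mu):x\in X\},\qquad Q(x,\mu):=\rho(f(x,Z)),\qquad f(x,z):=c^\top x+\Phi(z-Tx),\tag{1}$$

with the second-stage value function

$$\Phi(t):=\inf\{F(t,y,y'):y\in\mathbb Z^k,\ y'\in\mathbb R^{k'}\}.\tag{2}$$

The set $X\subseteq\mathbb R^m$ is nonempty and closed. The random vector $Z$ takes values in $\mathbb R^s$, has law $\mu$, and is defined on $(0,1)$ with Lebesgue measure. Second-stage constraints are encoded by the value $+\infty$ of $F$. Our basic assumptions are the following.

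(A1) (convex recourse) $F:\mathbb R^{s+k+k'}\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.

(A2) (relatively complete recourse with polynomial growth) There are a closed set $\Xi\subseteq\mathbb R^s$ and $\kappa,\gamma>0$ such that $|\Phi(t)|\le\kappa(1+\|t\|^\gamma)$ for all $t\in\Xi-TX$.

(A3) (continuous risk functional) $\rho:L^p(0,1)\to\mathbb R$ is law-invariant and norm-continuous, where $1\le p<\infty$.

We speak of complete recourse if $\Xi=\mathbb R^s$. By (A1), the sets $\{\Phi<r\}$ are $\sigma$-compact, so $\Phi$ is Borel measurable.

Let $\mathcal P$ be the set of Borel probability measures on $\Xi$ with a finite moment of order $\gamma p$. Then $Q$ is real-valued on $X\times\mathcal P$. Convergence in $\mathcal P$ means weak convergence together with convergence of $\int\|z\|^{\gamma p}\,\nu(dz)$. This convergence is metrizable. On sets with uniformly bounded moments of some order above $\gamma p$ it coincides with weak convergence.

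Two instances of (2) are linear recourse and recourse with convex inequalities:

$$\Phi(t)=\inf\{q^\top y+q'^\top y':Wy+W'y'=t,\ y\in\mathbb Z^k_+,\ y'\in\mathbb R^{k'}_+\},\tag{3}$$

$$\Phi(t)=\inf\{v(y,y'):G(y,y')\le t,\ y\in\mathbb Z^k,\ y'\in\mathbb R^{k'}\}.\tag{4}$$

In (4), $v$ and the components of $G$ are convex and lower semicontinuous. The principal instances of $\rho$ are the deviation models

$$\rho(Y)=\mathbb EY+\alpha\,\mathbb E|Y-\mathbb EY|,\qquad 0\le\alpha\le\tfrac12,\tag{5}$$

$$\rho(Y)=\mathbb EY+\alpha\,\mathbb E\max\{Y-\mathbb EY,0\},\qquad 0\le\alpha\le1,\tag{6}$$

$$\rho(Y)=\mathbb EY+\alpha\,\mathbb E\max\{Y-\eta,0\},\qquad \alpha\ge0.\tag{7}$$

They satisfy (A3) with $p=1$, and do so even for arbitrary $\alpha$. Real-valued, convex, monotone, law-invariant functionals on $L^p$ also satisfy (A3), see [15].

Märkert and Schultz [11] study (5)–(7) for linear recourse with rational $W,W'$, complete recourse and dual feasibility. Put

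$$E(x):=\{z:\Phi\text{ is discontinuous at }z-Tx\}.$$

Under a uniform moment bound they prove that $Q$ is jointly continuous at $(x,\mu)$ if $\mu(E(x))=0$. For $\mu$ with a density they deduce stability of optimal values and solutions [11, Corollary 3.5, Proposition 3.6]. Their analysis builds on the risk-neutral theory in [16, 17]. The survey [14] also covers quantitative estimates.

The most general qualitative result known to us is due to Claus, Krätschmer and Schultz [5]. They admit convex monotone law-invariant functionals and polynomially bounded Borel integrands, and they use the topology of $\mathcal P$. Their hypothesis is again that the discontinuities carry no mass. For linear recourse it is verified through the description of $\Phi$ in [1, 3], which needs rational matrices. For (4), [5] assumes compact relaxed feasible sets, and its criterion for continuity of $f$ is that the integer requirements be redundant.

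On the geometric side, Lubin, Vielma and Zadik [10] showed that a compact set with a rational mixed-integer convex formulation is a finite union of convex sets. Xu, Wei and Yu [18] recently removed rationality. They prove that the closure of every bounded mixed-integer convex representable set is such a union, and they treat epigraphs of lower semicontinuous functions bounded above on compact domains. For lower semicontinuous $\Phi$, our description of the discontinuities is essentially a consequence of their work. Otherwise a closure does not determine the values of $\Phi$, and lower semicontinuity can fail already for (3) with irrational data. We therefore add a dichotomy: each convex piece is either filled up to its boundary or is attained only on countably many parallel hyperplanes.

Call a measure *diffuse* if it vanishes on the boundary of every convex subset of $\mathbb R^s$. Measures with densities are diffuse, and diffuse measures vanish on hyperplanes. Under (A1)–(A3) we prove the following.

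1. At a diffuse $\mu$, the objective is jointly continuous along perturbations that vanish on hyperplanes and, almost surely, along empirical measures. This includes models with $E(x)=\mathbb R^s$, to which [5, 11] do not apply for any $\mu$. If $\Phi$ has a dense set of continuity points, all perturbations are allowed (Theorem 3.2). In particular, rationality can be deleted from the joint continuity and optimal-value results of [11].
2. For complete recourse and strictly monotone $\rho$, including (5)–(7), the conditions on $\Phi$ and $\mu$ in the statement about all perturbations are best possible (Proposition 3.4).
3. For (3) and (4) with complete recourse, the functionals (5)–(7), and a compact first-stage set, continuity of the optimal value at an arbitrary $\mu$ is decided by a single family of translates of $\mu$ (Theorem 4.1). This also covers discrete measures with mass on the jumps of $\Phi$.

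## 2 Prerequisites

We use Khinchine's flatness theorem [2, Chapter VII], [8]. For each $k\ge1$ there is a constant $\omega_k$ with the following property. If $P\subset\mathbb R^k$ is compact and convex, has interior points and contains no integer point, then
$$\max_{P}a^\top y-\min_{P}a^\top y\le\omega_k\quad\text{for some }a\in\mathbb Z^k\setminus\{0\}.$$
We need this consequence.

$(*)$ *Let $I\subseteq\mathbb R^k$ be convex with interior points, and let $a^\top y$ be unbounded on $I$ for every $a\in\mathbb Z^k\setminus\{0\}$. Then $b+\delta I$ contains an integer point for all $b\in\mathbb R^k$ and $\delta>0$.*

Since $b+\delta I$ inherits the hypotheses, it suffices to treat $I$. A closed ball in $I$ has width at most $\omega_k$ for only finitely many integer vectors $a$. For each nonzero one of these, choose two points of $I$ whose values $a^\top y$ differ by more than $\omega_k$. The convex hull of the ball and these points lies in $I$ and, by the flatness theorem, contains an integer point.

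For $M\subseteq\mathbb R^n\times\mathbb R^k$ and $A\subseteq\mathbb R^k$ write
$$M[A]:=\{u:(u,y)\in M\text{ for some }y\in A\},\qquad M[y]:=M[\{y\}].$$
Parts (i) and (ii) of the next lemma amount to the closure theorem of [18]. We prove them along with (iii) and (iv), since one induction gives all four. Branching on flat directions goes back to Lenstra [9] and, for parametric problems, to Kannan [7].

**Lemma 2.1** *Let $M$ be convex and $M[\mathbb R^k]$ bounded. There are a finite family $(A_i)_{i\in J}$ of affine subspaces of $\mathbb R^k$ and a subset $J_0\subseteq J$ such that*

*(i) every $y\in\mathbb Z^k$ with $M[y]\ne\emptyset$ lies in some $A_i$;*

*(ii) $M[A_i]\subseteq\operatorname{cl}M[A_i\cap\mathbb Z^k]$ for $i\in J$;*

*(iii) $\operatorname{int}M[A_i]\subseteq M[A_i\cap\mathbb Z^k]$ for $i\in J_0$;*

*(iv) for each $i\in J\setminus J_0$ there is $a_i\in\mathbb R^n\setminus\{0\}$ such that $a_i^\top u$ is constant on each of the sets $M[y]$, $y\in A_i$.*

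**Proof:** We use induction on $k$. For $k=0$ take the single subspace $\mathbb R^0$ and $J_0=J$. Let $k\ge1$, and let $I$ be the projection of $M$ onto $\mathbb R^k$.

Suppose first that $I\cap\mathbb Z^k$ is covered by finitely many hyperplanes with integer equations. Discard those without integer points. Each remaining hyperplane is the image of an injective affine map $h$ on $\mathbb R^{k-1}$ that maps $\mathbb Z^{k-1}$ onto the integer points of the hyperplane. Apply the induction hypothesis to $\{(u,w):(u,h(w))\in M\}$ and collect the images under $h$ of the resulting subspaces. This proves the assertion in the first case.

Now suppose that no such cover exists. Then every nonzero integer functional is unbounded on $I$. Moreover, $I$ has interior points, because integer points with a proper affine hull satisfy a nontrivial integer equation. Hence $(*)$ applies. We take the single subspace $\mathbb R^k$, so (i) is clear.

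Let $(u,y)\in M$ and $0<\delta<1$. By $(*)$ there is $(u_1,y_1)\in M$ such that
$$y^*:=(1-\delta)y+\delta y_1\in\mathbb Z^k.$$
The point $(1-\delta)u+\delta u_1$ belongs to $M[y^*]$, and its distance from $u$ is at most $\delta\operatorname{diam}M[\mathbb R^k]$. This proves (ii).

If $M$ has no interior points, it lies in a hyperplane $a^\top u+b^\top y=\beta$. Here $a\ne0$, since $I$ has interior points. We put $J_0=\emptyset$ and obtain (iv).

If $M$ has interior points, put $J_0=J$ and let $u\in\operatorname{int}M[\mathbb R^k]$. There is $y$ with $(u,y)\in\operatorname{int}M$, see [13, Theorem 6.6]. Since $M[\mathbb R^k]$ is bounded, we can fix $\delta\in(0,1)$ so small that
$$\Big(\frac{u-\delta u_1}{1-\delta},\,y\Big)\in M\qquad\text{for all }u_1\in M[\mathbb R^k].$$
Choose $(u_1,y_1)$ and $y^*$ as above. Then
$$(u,y^*)=(1-\delta)\Big(\frac{u-\delta u_1}{1-\delta},\,y\Big)+\delta(u_1,y_1)\in M,$$
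which proves (iii). $\square$

A *stack* is a countable union of parallel hyperplanes. For $R>0$ let $\Phi_R:=\max\{-R,\min\{\Phi,R\}\}$. Lower and upper limits of a function at a point are understood to include the value at that point.

**Proposition 2.2** *Assume (A1). Let $B\subset\mathbb R^s$ be a bounded open cube and $R>0$. There are functions $\Phi^-,\Phi^+:B\to[-R,R]$, a finite union $\Gamma$ of boundaries of convex sets, and a finite union $H$ of stacks such that*

*(i) $\Phi^-$ and $\Phi^+$ are continuous on $B\setminus\Gamma$, and there is $N$ such that each set $\{\Phi^+<r\}$, $|r|<R$, is a union of at most $N$ convex sets;*

*(ii) on $B\setminus\Gamma$ we have $\Phi^-\le\Phi_R\le\Phi^+$, and $\Phi^-$ is the lower limit of $\Phi_R$;*

*(iii) $\Phi_R=\Phi^+$ on $B\setminus(\Gamma\cup H)$;*

*(iv) if $F$ is polyhedral, then $\Gamma$ is contained in finitely many hyperplanes;*

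*(v) $H=\emptyset$ if, for every $y\in\mathbb Z^k$, the set $D(y):=\{t:F(t,y,y')<\infty\text{ for some }y'\}$ is empty or has interior points.*

**Proof:** Apply Lemma 2.1, with $u=(t,r)$, to the convex set
$$M:=\{(t,r,y):t\in B,\ |r|<R,\ F(t,y,y')<r\text{ for some }y'\}.$$
For $t\in B$ let $g_i(t)$ be the truncation to $[-R,R]$ of the continuous relaxation $\inf\{F(t,y,y'):y\in A_i,\ y'\in\mathbb R^{k'}\}$. For $t\in B$ and $|r|<R$ we have
$$(t,r)\in M[A_i]\iff g_i(t)<r,\qquad (t,r)\in M[\mathbb Z^k]\iff\Phi_R(t)<r.\tag{8}$$
Define
$$\Phi^-:=\min_{i\in J}g_i,\qquad \Phi^+:=\min_{i\in J_0}g_i,\qquad D_i:=\{t\in B:g_i(t)<R\},\qquad\Gamma:=\bigcup_{i\in J}\operatorname{bd}D_i,$$
where an empty minimum equals $R$.

By (8), $D_i$ is convex and $g_i$ is convex on $D_i$. On $B\setminus D_i$ the function $g_i$ equals $R$. Hence it is continuous on $B\setminus\operatorname{bd}D_i$, and its strict sublevel sets are convex. This gives (i). For polyhedral $F$, the set $D_i$ is a projection of the solution set of finitely many weak and strict linear inequalities. Its closure is a polyhedron, which gives (iv).

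Lemma 2.1(i) and (8) yield $\Phi^-\le\Phi_R$ on $B$. If $g_i(t)<r<R$, then Lemma 2.1(ii) shows that $(t,r)$ is a limit of points of $M[\mathbb Z^k]$. So the lower limit of $\Phi_R$ at $t$ is at most $\Phi^-(t)$, with equality wherever $\Phi^-$ is continuous.

Next let $i\in J_0$, $t\in B\setminus\Gamma$ and $g_i(t)<r<R$. By continuity of $g_i$, the point $(t,r)$ is interior to $M[A_i]$. Lemma 2.1(iii) gives $\Phi_R(t)<r$. Thus $\Phi_R\le\Phi^+$ on $B\setminus\Gamma$, and (ii) is proved.

Let $i\notin J_0$ and $y\in A_i\cap\mathbb Z^k$ with $M[y]\ne\emptyset$. The set $M[y]$ contains a segment in the $r$-direction, so the last component of $a_i$ vanishes. The projection of $M[y]$ onto $\mathbb R^s$ therefore lies in a hyperplane whose normal depends only on $i$. Let $H$ be the union of all these hyperplanes.

If $t\in B\setminus H$ and $\Phi_R(t)<r<R$, then $(t,r)\in M[y]$ for some integer $y$. This $y$ lies in some $A_i$, and $t\notin H$ forces $i\in J_0$. Hence $\Phi^+(t)<r$. Together with (ii), this proves (iii).

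For (v), let $y$ be integer and $(t_0,r_0)\in M[y]$. Choose affinely independent $t_1,\dots,t_{s+1}\in D(y)$ and numbers $r_j>\inf_{y'}F(t_j,y,y')$. For small $\delta>0$, all points $(1-\delta)(t_0,r_0)+\delta(t_j,r_j)$ belong to $M[y]$. The projection of $M[y]$ thus lies in no hyperplane, and so $H=\emptyset$. $\square$

Continuity of $\Phi$ refers to the topology of $[-\infty,+\infty]$.

**Corollary 2.3** *Assume (A1). If the continuity points of $\Phi$ are dense, then all discontinuities lie in countably many boundaries of convex sets. For polyhedral $F$ they lie in countably many hyperplanes. The continuity points are dense if $\Phi$ is lower semicontinuous, and also under the condition in Proposition 2.2(v), which always holds for (4).*

**Proof:** Fix $B$ and $R$. If $\Phi$ is continuous at $t\in B\setminus\Gamma$, then $\Phi^-(t)=\Phi_R(t)$ by Proposition 2.2(ii). Approaching $t$ from outside the Lebesgue null set $\Gamma\cup H$ shows that also $\Phi^+(t)=\Phi_R(t)$. If such points are dense, then $\Phi^-=\Phi_R=\Phi^+$ throughout the open set $B\setminus\Gamma$.

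If $\Phi$ is lower semicontinuous, then $\Phi_R=\Phi^-$ on $B\setminus\Gamma$. If $H=\emptyset$, then $\Phi_R=\Phi^+$ there.

In each case $\Phi_R$ is continuous on $B\setminus\Gamma$. The union of the sets $\Gamma$ over $B=(-j,j)^s$ and $j,R\in\mathbb N$ therefore contains all discontinuities of $\Phi$. It is a Lebesgue null set, so its complement is dense. For (4), we have $D(y)+\mathbb R^s_+\subseteq D(y)$. $\square$

The remaining assumptions of [11] fit into this framework without rationality.

**Lemma 2.4** *Consider (3) with real data. Suppose that every right-hand side is feasible and that $W^\top u\le q$, $W'^\top u\le q'$ for some $u$. Then the cone $K:=W'(\mathbb R^{k'}_+)$ has interior points, and there is $L\ge0$ with*
$$\Phi(t+w)\le\Phi(t)+L\|w\|\qquad(t\in\mathbb R^s,\ w\in K).\tag{9}$$
*Moreover, (A2) holds with $\Xi=\mathbb R^s$ and $\gamma=1$, and the continuity points of $\Phi$ are dense.*

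**Proof:** Countably many translates of $K$ cover $\mathbb R^s$, so $K$ has interior points. Every nonempty $D(y)$ is a translate of $K$, and Corollary 2.3 gives the density of the continuity points.

Each $w\in K$ is a nonnegative combination $W'y'$ of linearly independent columns. Hence $q'^\top y'\le L\|w\|$ with $L$ independent of $w$. Adding $y'$ to a feasible solution gives (9).

Dual feasibility yields $\Phi(t)\ge u^\top t$. Choose $w_0$ such that $K$ contains the closed unit ball around $w_0$. By (9),
$$\Phi(t)\le\Phi(-w_0)+L(1+\|w_0\|)\qquad(\|t\|\le1).$$
Finally, $\Phi(t)\le n\Phi(t/n)$ for $n\in\mathbb N$, and we take $n=\lfloor\|t\|\rfloor+1$. $\square$

## 3 Structural Properties

Let $\nu_n\to\mu$ in $\mathcal P$. By Skorokhod's representation theorem [4, Section 8.5], there are random vectors $Z_n,Z$ on $(0,1)$ with these laws such that $Z_n\to Z$ almost surely. We always use such versions. We call $\rho$ *monotone* if $Y\le Y'$ implies $\rho(Y)\le\rho(Y')$. It is *strictly monotone* if, in addition, the inequality is strict unless $Y=Y'$ almost surely.

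**Lemma 3.1** *Assume (A1)–(A3). Let $x_n\to x$ in $X$, $\nu_n\to\mu$ in $\mathcal P$, $Y_n:=f(x_n,Z_n)$ and $Y\in L^p$.*

*(i) If $Y_n\to Y$ in probability, then $Q(x_n,\nu_n)\to\rho(Y)$.*

*(ii) If $\rho$ is monotone and $\liminf Y_n\ge Y$ almost surely, then $\liminf Q(x_n,\nu_n)\ge\rho(Y)$. The corresponding statement holds for upper limits.*

*In particular, $Q$ is lower semicontinuous on $X\times\mathcal P$ if $\rho$ is monotone and $\Phi$ is lower semicontinuous.*

**Proof:** The variables $\|Z_n\|^{\gamma p}$ converge almost surely, and their means converge to the mean of the limit. So they are uniformly integrable, and by (A2) the same is true of $|Y_n|^p$. In (i), Vitali's theorem gives $Y_n\to Y$ in $L^p$, and (A3) applies. For (ii), apply the same argument to $\min\{Y_n,Y\}\le Y_n$, respectively to $\max\{Y_n,Y\}\ge Y_n$. $\square$

The following is our main result.

**Theorem 3.2** *Assume (A1)–(A3), and let $\mu\in\mathcal P$ be diffuse. If $F$ is polyhedral, it suffices that $\mu$ vanish on hyperplanes. Let $x_n\to x$ in $X$ and $\nu_n\to\mu$ in $\mathcal P$. Then*
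$$Q(x_n,\nu_n)\to Q(x,\mu)$$
*in each of the following cases.*

*(a) The continuity points of $\Phi$ are dense.*

*(b) Every $\nu_n$ vanishes on hyperplanes.*

*(c) The $\nu_n$ are the empirical measures of an independent sample from $\mu$. In this case both $\nu_n\to\mu$ and the assertion hold outside a null set of samples that does not depend on $x$ or $(x_n)$.*

*In particular, $Q(\cdot,\mu)$ is continuous on $X$. If $\rho$ is monotone, then $\limsup Q(x_n,\nu_n)\le Q(x,\mu)$ without any of (a)–(c).*

**Proof:** Put $t_n:=Z_n-Tx_n$ and $t:=Z-Tx$. By Lemma 3.1(i), it suffices to show that $\Phi(t_n)\to\Phi(t)$ in probability. In case (a), Corollary 2.3 shows that $\Phi$ is almost surely continuous at $t$, and we are done.

For the other cases fix $j\in\mathbb N$ and $B=(-j,j)^s$. Choose $R$ larger than the supremum of $|\Phi|$ on $B\cap(\Xi-TX)$, and take $\Gamma,H,\Phi^+$ from Proposition 2.2. The assumption on $\mu$ gives $\mathbb P(t\in\Gamma\cup H)=0$. Since $B\setminus\Gamma$ is open, almost surely on the event $\{t\in B\}$ we have $t_n\in B\setminus\Gamma$ for large $n$, and
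$$\Phi(t_n)\le\Phi^+(t_n)\longrightarrow\Phi^+(t)=\Phi(t).\tag{10}$$
As $j$ is arbitrary, $\limsup\Phi(t_n)\le\Phi(t)$ almost surely. Lemma 3.1(ii) now gives the last assertion of the theorem.

The inequality in (10) is an equality unless $t_n\in H$. Hence, for every $\varepsilon>0$,
$$\limsup_n\mathbb P\big(|\Phi(t_n)-\Phi(t)|>\varepsilon\big)\le\mathbb P(t\notin B)+\limsup_n\nu_n(Tx_n+H).\tag{11}$$
In case (b) the last term vanishes, and we let $j\to\infty$. The choice $\nu_n=\mu$ gives continuity of $Q(\cdot,\mu)$.

In case (c) denote the sample by $\xi_1,\xi_2,\dots$. Varadarajan's theorem [6, Theorem 11.4.1] and the strong law of large numbers give $\nu_n\to\mu$ in $\mathcal P$ almost surely. Consider a stack $S=\{z:a^\top z\in C\}$, where $a\ne0$ and $C$ is countable. Since $\mu$ vanishes on hyperplanes and $C-C$ is countable, independence implies that almost surely
$$a^\top(\xi_i-\xi_l)\notin C-C\qquad\text{for all }i\ne l.$$
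On this event, every translate of $S$ contains $\xi_i$ for at most one index $i$. Thus $\sup_b\nu_n(b+S)\le1/n$.

Only countably many stacks occur as $j$ ranges over $\mathbb N$. We discard one null set of samples for all of them. For every remaining sample the last term of (11) vanishes, whatever the sequence $(x_n)$, and we let $j\to\infty$. $\square$

Finiteness of the decomposition also yields Lipschitz continuity in $x$. For expectations with rational linear recourse, results of this kind are in [16, 17].

**Proposition 3.3** *Assume (A1)–(A3) with $\rho$ Lipschitz continuous on $L^1$. Let $\mu\in\mathcal P$ have bounded support and a density bounded by $\theta$. Then $Q(\cdot,\mu)$ is Lipschitz continuous on every bounded set $X_0\subseteq X$.*

**Proof:** Choose a cube $B$ containing $\operatorname{supp}\mu-TX_0$, and let $R$ exceed the supremum of $|\Phi|$ on the latter set. For $x\in X_0$ we have $\Phi(Z-Tx)=\Phi^+(Z-Tx)$ almost surely.

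If $C\subseteq B$ is convex, each line parallel to $w$ meets the symmetric difference of $C$ and $C+w$ in a set of length at most $2\|w\|$. This symmetric difference therefore has volume at most $2(\operatorname{diam}B)^{s-1}\|w\|$. Apply this to the at most $N$ convex sets forming $\{\Phi^+<r\}$, and integrate over $r\in(-R,R)$. For $x,x'\in X_0$ we obtain
$$\mathbb E|\Phi(Z-Tx)-\Phi(Z-Tx')|\le4RN\theta(\operatorname{diam}B)^{s-1}\|T(x-x')\|.$$
The assertion follows from the Lipschitz continuity of $\rho$. $\square$

We turn to necessity. The functionals (5)–(7) are strictly monotone. For (7) this is clear, and (5) equals (6) with weight $2\alpha$. As noted in [11], (6) can be written as
$$(1-\alpha)\mathbb EY+\alpha\,\mathbb E\max\{Y,\mathbb EY\}.$$
If $Y\le Y'$ and $\mathbb EY<\mathbb EY'$, then
$$\mathbb E\max\{Y',\mathbb EY'\}\ge\mathbb E\max\{Y,\mathbb EY'\}>\mathbb E\max\{Y,\mathbb EY\},$$
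because $Y\le\mathbb EY$ with positive probability.

**Proposition 3.4** *Assume (A1)–(A3) with complete recourse and strictly monotone $\rho$.*

*(i) $Q$ is continuous at $(x,\mu)\in X\times\mathcal P$ if and only if $\mu(E(x))=0$.*

*(ii) The following are equivalent: the continuity points of $\Phi$ are dense; $Q$ is continuous at all $(x,\mu)$ with $\mu$ diffuse; $Q$ is continuous at some $(x,\mu)$ with $\operatorname{supp}\mu=\mathbb R^s$.*

*(iii) If $\mu$ has a finite moment of order $p$ and is not diffuse, there is such a model, with $\gamma=1$ and lower semicontinuous $\Phi$, for which $Q$ is discontinuous at $(0,\mu)$. If $\mu$ charges a hyperplane, $F$ can be chosen polyhedral.*

**Proof:** Sufficiency in (i) is the criterion of [5, 11] and follows from Lemma 3.1(i). For necessity let $\Phi_*$ and $\Phi^*$ be the lower and upper limits of $\Phi$. Both satisfy the bound in (A2).

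Partition $\mathbb R^s$ into half-open cubes of diameter at most $1/n$. For each cube choose a point of its open $1/n$-neighborhood at which $\Phi$ is within $1/n$ of its infimum over that neighborhood. Let $\pi_n$ map the cube to this point. Then
$$\|\pi_n(t)-t\|\le2/n,\qquad\Phi(\pi_n(t))\le\Phi_*(t)+1/n,$$
so $\Phi(\pi_n(t))\to\Phi_*(t)$ for all $t$. The laws $\nu_n$ of $Tx+\pi_n(Z-Tx)$ converge to $\mu$ in $\mathcal P$, and Lemma 3.1 gives
$$Q(x,\nu_n)\to\rho\big(c^\top x+\Phi_*(Z-Tx)\big).$$
Using suprema instead produces the same limit with $\Phi^*$ in place of $\Phi_*$. If $\mu(E(x))>0$, the two limits differ by strict monotonicity.

In (ii), the first statement implies the second by Theorem 3.2. The second implies the third by taking a normal distribution. If the first fails, every $E(x)$ contains an open ball, and the third fails by (i).

For (iii), choose a closed convex set $C$ with $\mu(\operatorname{bd}C)>0$. Put $X=\{0\}$ and
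$$\Phi(t)=\min\{y\in\mathbb Z:\operatorname{dist}(t,C)\le y\}.$$
This function is lower semicontinuous, grows at most linearly, and is discontinuous at every point of $\operatorname{bd}C$. So (i) applies. If $\mu$ charges a hyperplane, take for $C$ a halfspace bounded by it. $\square$

**Example 3.5** The value function
$$\Phi(t)=\min\{y_3:|t-y_1-\sqrt2\,y_2|\le y_3,\ y\in\mathbb Z^3\}$$
equals $0$ on $\mathbb Z+\sqrt2\,\mathbb Z$ and $1$ elsewhere. It is nowhere continuous, and for (5)–(7) the objective is jointly continuous at no point. Nevertheless, Theorem 3.2(b) and (c) apply to every atomless $\mu\in\mathcal P$.

Now replace the constraint by $|t_1-y_1-\sqrt2\,y_2|\le y_3+t_2$ and $y_3\ge0$. After splitting variables and adding slacks, this is a model of type (3) that satisfies the hypotheses of Lemma 2.4. Its value is $0$ for $t_2>0$, and it is $1$ for $t_2=0$, $t_1\notin\mathbb Z+\sqrt2\,\mathbb Z$. Thus Theorem 3.2(a) covers linear models whose value function is not lower semicontinuous.

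**Example 3.6** Convexity for each fixed $y$ cannot replace (A1). Let
$$\Phi(t)=\min\{y_3:(1-y_3)\,y_2^2\,|y_2t-y_1|\le\tfrac1{10},\ y_2\ge1,\ 0\le y_3\le1,\ y\in\mathbb Z^3\}.$$
Then $\Phi$ vanishes on a $1$-periodic set $U$ and equals $1$ elsewhere. The set $U$ contains a dense open set, and its measure per period is at most $\sum_{j\ge1}1/(5j^2)<1/3$.

Take $c=0$, $T=1$, $X=[0,1]$, $\rho=\mathbb E$, and $\mu$ uniform on $[0,1]$. Then $Q(x,\mu)>2/3$ for all $x$. For finitely supported $\nu$, however, $Q(\cdot,\nu)$ vanishes on a dense subset of $X$, since finite intersections of dense open sets are dense. Hence Theorem 3.2(c) fails for every sample.

**Remark 3.7** Case (a) of Theorem 3.2 extends to $f(x,z)=c^\top x+\Phi(h(x,z))$ with continuous $h$, which includes random technology matrices. Suppose that $|f(x,z)|$ is bounded by a multiple of $1+\|z\|^\gamma$, locally uniformly in $x$, and that $h(x,Z)$ has a diffuse law. Then Corollary 2.3 and the proof of Lemma 3.1 give continuity at $(x,\mu)$.

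To derive stability, fix a nonempty compact set $X_0\subseteq X$ and put
$$\varphi(\nu):=\inf_{x\in X_0}Q(x,\nu),\qquad\Psi_\varepsilon(\nu):=\{x\in X_0:Q(x,\nu)\le\varphi(\nu)+\varepsilon\}\quad(\varepsilon\ge0).$$
We include approximate minimizers because $Q(\cdot,\nu)$ need not be lower semicontinuous.

**Corollary 3.8** *Under the assumptions of Theorem 3.2, in each of the cases (a)–(c), and almost surely in case (c),*

*(i) $Q(\cdot,\nu_n)\to Q(\cdot,\mu)$ uniformly on $X_0$, and $\varphi(\nu_n)\to\varphi(\mu)$;*

*(ii) $\Psi_0(\mu)$ is nonempty and compact, and for every open $\mathcal O\supseteq\Psi_0(\mu)$ and all nonnegative $\varepsilon_n\to0$ we have $\Psi_{\varepsilon_n}(\nu_n)\subseteq\mathcal O$ for large $n$.*

**Proof:** If uniform convergence failed, compactness would give points converging to some $x\in X_0$ along a subsequence on which the error stays away from zero. Complete them to a sequence $x_n\to x$ by using the value $x$ at the other indices. Then both $Q(x_n,\nu_n)$ and $Q(x_n,\mu)$ tend to $Q(x,\mu)$, a contradiction.

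For (ii), $Q(\cdot,\mu)$ is continuous, and its infimum over the compact set $X_0\setminus\mathcal O$ exceeds $\varphi(\mu)$. The assertion follows from (i). $\square$

In particular, let $X_0=X\cap\operatorname{cl}V$ with $V$ bounded and open, and let $\Psi_0(\mu)\subset V$ be a complete local minimizing set in the sense of Robinson [12]. Then $\Psi_0(\nu_n)\subset V$ for large $n$. These sets are nonempty if $\nu_n$ is diffuse, or if $\rho$ is monotone and $\Phi$ is lower semicontinuous. Rational linear recourse has the latter property of $\Phi$ [11, Proposition 2.1]. So Corollary 3.8 contains all three assertions of [11, Proposition 3.6].

## 4 Stability at Arbitrary Measures

Computations usually work with discrete measures, and then $Q$ may well be discontinuous at an optimal decision. The optimal value can be stable nonetheless. We characterize when this happens under two further assumptions.

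(A4) (monotonicity along a cone) The recourse is complete, and (9) holds for some convex cone $K$ with interior points and some $L\ge0$.

(A5) (monotone risk functional) $\rho$ is monotone, and there is $\ell\ge0$ with $\rho(Y+r)\le\rho(Y)+\ell r$ for all $Y$ and all constants $r\ge0$.

Assumption (A4) holds for (3) under the hypotheses of Lemma 2.4. It holds for (4) with complete recourse, with $K=\mathbb R^s_+$ and $L=0$. Assumption (A5) holds for (5) and (6) with $\ell=1$, and for (7) with $\ell=1+\alpha$. Convexity of $F$ plays no role in this section.

Keep the compact set $X_0$. By (A2) and monotonicity, $\varphi$ is finite on $\mathcal P$. Fix $d\in\operatorname{int}K$, let $\mu_\tau$ be the law of $Z+\tau d$, and put
$$\psi(\tau):=\varphi(\mu_\tau),\qquad\lambda:=\ell L\|d\|.$$

**Theorem 4.1** *Assume (A1)–(A5), and let $\mu\in\mathcal P$ be arbitrary.*

*(i) The function $\psi(\tau)-\lambda\tau$ is nonincreasing, and*
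$$\liminf_{\nu\to\mu}\varphi(\nu)=\psi(0+),\qquad\limsup_{\nu\to\mu}\varphi(\nu)=\psi(0-).$$

*(ii) $\varphi$ is continuous at $\mu$ if and only if $\psi$ is continuous at $0$. It is continuous at $\mu_\tau$ for all but countably many $\tau\in\mathbb R$.*

*Suppose in addition that $\Phi$ is lower semicontinuous.*

*(iii) All sets $\Psi_0(\nu)$ are nonempty. If $\varphi$ is continuous at $\mu$, then the conclusion of Corollary 3.8(ii) holds for every sequence $\nu_n\to\mu$ in $\mathcal P$.*

*(iv) $\varphi$ is continuous at $\mu$ if there are $x\in\Psi_0(\mu)$ and $e\in\mathbb R^m$ such that $-Te\in\operatorname{int}K$ and $x+\tau e\in X_0$ for all small $\tau>0$.*

**Proof:** For $\sigma<\tau$, (9) gives
$$f(x,z+\tau d)\le f(x,z+\sigma d)+L\|d\|(\tau-\sigma).$$
By (A5), $\psi(\tau)\le\psi(\sigma)+\lambda(\tau-\sigma)$. So the one-sided limits exist, and $\psi(0+)\le\psi(0)\le\psi(0-)$.

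Fix $\tau>0$ and let $t_n\to t$ in $\mathbb R^s$. For large $n$, both $t+\tau d-t_n$ and $t_n-t+\tau d$ belong to $K$. Therefore
$$\Phi(t+\tau d)-L\|d\|\tau\le\liminf_n\Phi(t_n)\le\limsup_n\Phi(t_n)\le\Phi(t-\tau d)+L\|d\|\tau.$$
For $x_n\to x$ in $X_0$ and $\nu_n\to\mu$, Lemma 3.1(ii) and (A5) now yield
$$Q(x,\mu_\tau)-\lambda\tau\le\liminf_nQ(x_n,\nu_n)\le\limsup_nQ(x_n,\nu_n)\le Q(x,\mu_{-\tau})+\lambda\tau.\tag{12}$$

Pass to a subsequence realizing $\liminf\varphi(\nu_n)$. Along a further subsequence choose convergent points $x_n\in\Psi_{1/n}(\nu_n)$, and use the left inequality of (12). Separately, use the right inequality for the original sequence with $x_n=x$, and take the infimum over $x\in X_0$. This gives
$$\psi(\tau)-\lambda\tau\le\liminf_n\varphi(\nu_n)\le\limsup_n\varphi(\nu_n)\le\psi(-\tau)+\lambda\tau.$$
Let $\tau\downarrow0$. The resulting bounds are attained by $\nu_n=\mu_{1/n}$ and $\nu_n=\mu_{-1/n}$, which proves (i).

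The first assertion of (ii) follows at once. For the second, apply the first to $\mu_\tau$, and recall that a monotone function has at most countably many discontinuities.

Now let $\Phi$ be lower semicontinuous. By Lemma 3.1, so is $Q$, and every $\Psi_0(\nu)$ is nonempty and compact. Let $\nu_n\to\mu$, $\varepsilon_n\to0$, and let $x_n\in\Psi_{\varepsilon_n}(\nu_n)$ converge to $x$ along a subsequence. Along that subsequence,
$$\varphi(\mu)\le Q(x,\mu)\le\liminf_n\varphi(\nu_n).$$
If $\varphi$ is continuous at $\mu$, then $x\in\Psi_0(\mu)$, and (iii) follows by compactness. In any case $\varphi$ is lower semicontinuous at $\mu$, so $\psi(0+)=\psi(0)$.

For (iv) we may take $d=-Te$, since (ii) holds for every $d\in\operatorname{int}K$. Then $f(x+\tau e,z-\tau d)=f(x,z)+\tau c^\top e$. Hence, for small $\tau>0$,
$$\psi(-\tau)\le\rho\big(f(x,Z)+\tau c^\top e\big).$$
The right-hand side tends to $\psi(0)$ as $\tau\downarrow0$. Thus $\psi(0-)=\psi(0)$, and (ii) applies. $\square$

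For the rational linear models of [11], Theorem 4.1 replaces the density assumption by a condition that is necessary and sufficient for continuity of the optimal value. The same condition gives upper semicontinuity of the solution sets.

As an illustration, take
$$\Phi(t)=\min\{y:y-y'=t,\ y\in\mathbb Z_+,\ y'\ge0\},$$
with $c=\frac12$, $T=1$, $\rho=\mathbb E$ and $\mu=\delta_1$. Here $K=(-\infty,0]$. For both $X_0=[0,2]$ and $X_0=[0,1]$, the optimal decision is $x=1$, the optimal value is $\frac12$, and $\mu(E(1))=1$.

For $X_0=[0,2]$, part (iv) with $e=1$ gives stability under all perturbations in $\mathcal P$. For $X_0=[0,1]$, we have $\varphi(\delta_{1+\tau})=1+\tau/2$ for small $\tau>0$, so the optimal value jumps. The hypothesis $\mu(E(x))=0$ fails in both cases, while the criterion of Theorem 4.1 tells them apart.
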